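# Convex Hulls for Multi-Stage Stochastic Single-Unit Commitment with Ramp-Down Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong formulations of multi-stage stochastic unit commitment are built from polyhedral results for one generator. Jiang, Guan, and Watson described the convex hull of the minimum up/down time constraints on an arbitrary scenario tree, without output variables. We extend their theorem to include the outputs, together with generation limits, start-up and shut-down limits, and ramp-down limits. We assume that the ramp-up limit is absent or not binding, and that the shut-down limit is at most one ramp-down step above the minimum output. Under these two assumptions, for every tree and all minimum up/down times, we obtain (i) an explicit description of the convex hull in the original variables, with at most two outputs in each inequality, (ii) a polynomial-time separation algorithm, and (iii) the convex hull with arbitrary convex fuel costs included. We also show that the output coefficients of the facets can no longer be taken from a finite set independent of the generator data if the shut-down assumption is dropped, or if the ramp-up assumption is dropped and the minimum up time is at least two.

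**Key words:** unit commitment; stochastic programming; convex hull; ramping; cutting planes

## 1 Introduction

Unit commitment (UC) selects the on/off status and the output of each generator over a planning horizon. When the net load is revealed gradually, these decisions are indexed by the nodes of a scenario tree, and the resulting mixed-integer program is large. Its relaxation is usually tightened by convexifying the constraints of each generator.

Much is known in the deterministic case. In [10], the minimum up/down time polytope is described in the on/off variables, and in [14] it is described with start-up variables. In [5], generation limits and start-up and shut-down limits are added. In [2], the ramp-up and ramp-down polytopes are studied separately, with two-period convex hulls and multi-period facets. Two- and three-period hulls with both ramping directions appear in [3, 12, 15]. In [13], hulls for any horizon are given for one-sided ramping and for two special ramp rates. In [1, 9], exact formulations are obtained in higher-dimensional spaces. Without ramping, convex costs are handled by the perspective function [4, 7].

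Less is known on scenario trees. Theorem 1 of [8] describes the minimum up/down time polytope on any tree. In [11], two-sided ramping is included, with convex hulls for two-period trees and a special class of three-period trees, and with facets for longer horizons. In [6], dynamic programming gives extended formulations for two-sided ramping and piecewise linear costs. We know of no earlier description in the original variables, on arbitrary trees, that includes a binding ramping constraint.

In this paper, we give such a description for ramp-down limits. Our contributions are as follows. Items (i)–(iii) assume that the ramp-up limit is not binding and that the shut-down limit satisfies condition (A) of Section 2.

(i) We describe the single-generator convex hull on every tree (Theorem 1). Projecting out the outputs gives Theorem 1 of [8]. On a single scenario, the result covers the polytope of [5] and the ramp-down polytope of [13].

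(ii) We show that facets linking many scenarios are needed, and we give an exact separation algorithm and a compact formulation (Propositions 1 and 2).

(iii) We describe the convex hull when each node has its own convex fuel cost (Theorem 2).

(iv) We show that neither assumption can simply be removed (Theorem 3). For the ramp-up assumption, this is proved for minimum up times of at least two.

On one scenario, our inequalities are of the type found in [2, 8, 13], and inequalities linking scenarios already appear in [11]. Our claim is that the family below is complete, not that each member is new. The proof builds a convex combination node by node, as in [8, 14]. The new step is to attach to each operating generator a guaranteed remaining lifetime, and to choose these lifetimes optimally at all nodes at once.

Section 2 fixes the notation. Section 3 gives the convex hull, and Section 4 adds fuel costs. Section 5 examines the assumptions, and Section 6 concludes. Detailed proofs are in the appendices.

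## 2 Notation and Formulation

The scenario tree has node set $\mathcal V$, with $N$ nodes, root $1$, and all leaves in period $T$. Node $n$ has period $t(n)$, parent $n^-$, and children $\mathcal C(n)$. The path from the root to $n$, including both ends, is $\mathcal P(n)$. A *scenario* is such a path ending at a leaf. For $a\in\mathcal P(n)$, let $d(a,n)=t(n)-t(a)$, and let
$$\mathcal V_j(a)=\{m: a\in\mathcal P(m),\ d(a,m)\le j\}.$$
We write $b^+=\max\{b,0\}$.

We consider one generator, with minimum up and down times $\bar L,\underline L\ge1$. The variables $y_n$ and $u_n$ indicate that it is on and that it starts up at $n$. The shut-down indicator is $v_n=y_{n^-}-y_n+u_n$, and we set $u_1=v_1=0$. Let $P$ be the set of binary $(y,u)$ such that, for each $n\ne1$:

- $u_n=1$ exactly when $y_{n^-}=0$ and $y_n=1$;
- $u_n=1$ implies $y=1$ on $\mathcal V_{\bar L-1}(n)$;
- $v_n=1$ implies $y=0$ on $\mathcal V_{\underline L-1}(n)$.

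Let $Q$ be the polytope defined by $u\ge0$, $v\ge0$, and
$$\sum_{k\in\mathcal P(n):\,d(k,n)<\bar L}u_k\le y_n,\qquad \sum_{k\in\mathcal P(n):\,d(k,n)<\underline L}v_k\le 1-y_n,\qquad n\in\mathcal V. \tag{1}$$
These are the turn on/off inequalities of [8], written here for all nodes. They hold on $P$, because each sum has at most one nonzero term, and that term forces the value of $y_n$. Theorem 1 of [8] states that $\operatorname{conv}(P)=Q$. We use only the inclusion $P\subseteq Q$.

The generator has output $x_n$, generation limits $\underline Q<\bar Q$, ramp-up and ramp-down limits $V,B>0$, and start-up and shut-down limits $\bar V,\bar B\in[\underline Q,\bar Q]$. We measure output from the minimum level:
$$z_n=x_n-\underline Qy_n,\qquad R=\bar Q-\underline Q,\qquad \sigma=\bar V-\underline Q,\qquad \delta=\bar B-\underline Q.$$
Let $X$ be the set of $(y,u,x)$ with $(y,u)\in P$ and, for all $n$,
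$$
\begin{aligned}
&0\le z_n\le Ry_n, &&\\
&z_n\le\sigma &&\text{if } u_n=1,\\
&z_{n^-}\le\delta &&\text{if } v_n=1,\\
&z_{n^-}-z_n\le B &&\text{if } n\neq1 \text{ and } y_{n^-}=y_n=1.
\end{aligned}\tag{2}
$$
The model of [8] also has the ramp-up constraint
$$z_n-z_{n^-}\le V\quad\text{if } n\ne1 \text{ and } y_{n^-}=y_n=1. \tag{3}$$
If $V\ge R$, then (3) is redundant and $X$ is the full single-generator set of [8]. Otherwise $X$ is a relaxation of that set, so our inequalities remain valid for it.

In Sections 3 and 4 we assume
$$\delta\le B,\qquad\text{that is,}\qquad \bar B\le\underline Q+B. \tag{A}$$
This condition is also imposed in [3, 13, 15]. Under (A), every point of $X$ satisfies $z_{n^-}-z_n\le B$ on every edge, whatever the commitment.

## 3 Strengthening the Minimum Up/Down Time Polytope with Ramp-Down Limits

In this section, we introduce two classes of inequalities and show that they complete the description of $\operatorname{conv}(X)$. We then study their strength and their separation.

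### 3.1 Cross-Scenario Inequalities

For $a\in\mathcal P(m)$, define the linear form
$$g(a,m)=y_m-\sum_{k\in\mathcal P(m)\setminus\mathcal P(a):\ d(k,m)<\bar L}u_k .$$
By (1), it is nonnegative on $Q$. At a point of $P$, it equals one if the generator is on along the whole path from $a$ to $m$. With the convention $g(1^-,m)=g(1,m)$, let
$$G_j(a)=\min_{m\in\mathcal V_j(a)}g(a,m),\qquad G'_j(a)=\min_{m\in\mathcal V_j(a)}g(a^-,m),\qquad j\ge0.$$

Let $K=\lceil (R-\delta)/B\rceil$. By (A), the intervals
$$I_j=[\delta+(j-1)B,\ \delta+jB)\cap[0,R),\qquad j=0,\dots,K,$$
partition $[0,R)$. For $z_a$ to exceed a level in $I_j$, the generator must stay on for $j$ more periods in every scenario through $a$. If that level is at least $\sigma$, the generator also cannot have started at $a$.

Accordingly, for $s\ge0$, let $w_j(s)$ be the length of $I_j\cap[0,\min\{s,\sigma\})$, and let $w'_j(s)$ be the length of $I_j\cap[\sigma,s)$. We propose the following inequalities, for every node $a$ and every choice of *witnesses* $m_j,m'_j\in\mathcal V_j(a)$.

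*Upper bound inequalities:*
$$z_a\le\sum_{j=0}^K\Big(w_j(R)\,g(a,m_j)+w'_j(R)\,g(a^-,m'_j)\Big). \tag{4}$$

*Ramping inequalities*, for each descendant $n$ of $a$ whose distance $d=d(a,n)$ satisfies $0<dB<R$:
$$z_a-z_n\le\sum_{j=0}^K\Big(w_j(dB)\,g(a,m_j)+w'_j(dB)\,g(a^-,m'_j)\Big). \tag{5}$$

The witnesses need not lie on a common scenario, or on a scenario through $n$. When $V\ge R$, the lifted ramping inequality of [8, Proposition 6] is an instance of (4) with all witnesses on one scenario.

Taking the best witnesses gives
$$C_a(s)=\sum_{j=0}^K\big(w_j(s)G_j(a)+w'_j(s)G'_j(a)\big).$$
This function is concave in $(y,u)$, and $C_a(s)=C_a(R)$ for $s\ge R$. The two classes can now be written as $z_a\le C_a(R)$ and $z_a-z_n\le C_a(dB)$. We also define
$$\Phi_n(s)=\max_{a\in\mathcal P(n)}\Big(z_a-C_a\big(s+d(a,n)B\big)\Big)^+,\qquad s\ge0, \tag{6}$$
which is convex in $(y,u,x)$.

### 3.2 Convex Hull Description

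**Theorem 1** *Assume (A). For every scenario tree and all $\bar L,\underline L\ge1$,*
$$\operatorname{conv}(X)=\big\{(y,u,x):\ (y,u)\in Q,\ z\ge0,\ \text{(4) and (5) hold}\big\}.$$

**Proof:** Denote the right-hand side by $S$. The theorem follows from three claims, which are proved in Appendix A.

**Claim 1** Every point of $X$ satisfies $z_n\le C_n(R)$ and $\Phi_n(s)\le(z_n-s)^+$ for all $n$ and all $s\ge0$.

**Claim 2** For each $(y,u)\in Q$, there are a random commitment in $P$ with mean $(y,u)$ and a random vector $\kappa\in[0,R]^{\mathcal V}$, taking finitely many values, such that:

(a) $\kappa_{n^-}\le\kappa_n+B$ on every edge;

(b) every $\xi$ with $0\le\xi\le\kappa$ and $\xi_{n^-}\le\xi_n+B$ on every edge satisfies (2), in place of $z$, for the realized commitment;

(c) $\mathbb E\min\{\kappa_n,s\}=C_n(s)$ for all $n$ and all $s\ge0$.

**Claim 3** For each point of $S$, there is a function $\xi$ of $\kappa$ that meets the conditions in (b) and satisfies $\mathbb E\xi_n=z_n$ and $\mathbb E(\xi_n-s)^+=\Phi_n(s)$ for all $n$ and all $s\ge0$.

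Claim 1 gives (4), and with $s=0$ it gives (5). Hence $\operatorname{conv}(X)\subseteq S$. Claims 2 and 3 express each point of $S$ as the mean of a random point of $X$ with finite support. Hence $S\subseteq\operatorname{conv}(X)$. ∎

The choice $z=0$ is feasible for every $(y,u)\in Q$, so Theorem 1 projects to $\operatorname{conv}(P)=Q$.

### 3.3 Facets and Separation

Each inequality of $Q$ involves a single scenario. This is no longer true once the outputs are included.

**Proposition 1** *Assume (A), and let $t(a)+K\le T$. If $m_j=m'_j$ and $d(a,m_j)=j$ for $j=0,\dots,K$, then (4) defines a facet of $\operatorname{conv}(X)$. Different choices of these witnesses give different facets.*

**Proof:** See Appendix B.1. ∎

On a complete binary tree, this gives $2^{K(K+1)/2}$ facets for each such node $a$. Some of them involve $K$ nodes of which no two lie on a common scenario.

**Example.** Let $T=3$, $\delta=0$, and $R=kB$ for an integer $k\ge2$. Take two scenarios that share only the root, and let $u=0$. On the first, set $y=(1,1,0)$ and $z=(B,0,0)$, which is feasible. On the second, set $y=(1,1/k,1/k)$ and $z=(B,B,B)$. This is a mixture of running at capacity, with weight $1/k$, and shutting down in period 2. The point therefore lies in the convex hull of each scenario. However, (4) gives $z_1\le B/k$. Thus even exact convexification of every scenario can overstate $z_1$ by the factor $R/B$.

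Although the facets can be numerous, they are easy to handle.

**Proposition 2** *Assume (A), and let $J=\min\{K,T-1\}$. Membership in $\operatorname{conv}(X)$ can be tested, and a violated inequality identified if one exists, in $O(N(J+1))$ arithmetic operations. Moreover, $\operatorname{conv}(X)$ has an extended formulation with $O(N(J+1))$ variables and constraints.*

**Proof:** See Appendix B.2. ∎

These bounds do not depend on $\bar L$ or $\underline L$.

## 4 Strengthening the Fuel Cost Formulation

In this section, we add the fuel costs. Let $f_n:\mathbb R\to\mathbb R$ be convex for each node $n$, and define
$$X^f=\{(y,u,x,\varphi):\ (y,u,x)\in X,\ \ \varphi_n\ge y_nf_n(x_n)\ \text{for all } n\}.$$
We use the standard representation
$$f_n(\underline Q+r)=\alpha_n+\beta_nr+\int_{(0,R)}(r-s)^+\,d\mu_n(s),\qquad 0\le r\le R.$$
Here $\alpha_n=f_n(\underline Q)$, $\beta_n$ is the right derivative at $\underline Q$, and $\mu_n$ is the finite nonnegative measure given by the second derivative of $r\mapsto f_n(\underline Q+r)$.

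**Theorem 2** *Assume (A). For every scenario tree and all $\bar L,\underline L\ge1$, the set $\operatorname{conv}(X^f)$ is described by the system of Theorem 1 together with*
$$\varphi_n\ge\alpha_ny_n+\beta_nz_n+\int_{(0,R)}\Phi_n(s)\,d\mu_n(s),\qquad n\in\mathcal V. \tag{7}$$

**Proof:** At a point of $X$, we have
$$y_nf_n(x_n)=\alpha_ny_n+\beta_nz_n+\int_{(0,R)}(z_n-s)^+\,d\mu_n(s).$$
By Claim 1, (7) holds on $X^f$. Its right-hand side is convex, so it holds on $\operatorname{conv}(X^f)$.

Conversely, take a point that satisfies the system, and consider the random point of $X$ given by Claims 2 and 3. Since $\mathbb E(\xi_n-s)^+=\Phi_n(s)$, its expected cost at node $n$ equals the right-hand side of (7), for all $n$ simultaneously. In each outcome, add the slack of (7) to the cost at $n$. This gives a random point of $X^f$ with finite support and the required mean. ∎

For piecewise linear costs, $\mu_n$ is supported on the breakpoints, and (7) is a finite family of linear inequalities. For a quadratic cost with leading coefficient $\gamma\geq0$, we have $d\mu_n=2\gamma\,ds$. In the special case $\sigma=\delta=R\le B$, the integral in (7) then reduces to the perspective term $\gamma z_n^2/y_n$ of [4, 7].

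## 5 Necessity of the Assumptions

In this section, we show what goes wrong without our two assumptions. Consider a family of instances on a fixed tree. We say that it has *finitely many output directions* if there is a finite set $\mathcal D\subset\mathbb R^{\mathcal V}$ with the following property: each convex hull in the family is described by inequalities whose $x$-coefficient vectors are multiples of members of $\mathcal D$.

By Theorem 1, the sets $X$ satisfying (A) have this property. One can take $\mathcal D$ to consist of the unit vectors and their pairwise differences.

**Theorem 3** *Fix $\underline Q>0$ and $\underline L\ge1$. Neither of the following families has finitely many output directions.*

*(i) The sets $X$ with the ramp-up constraint (3) added, for a fixed $\bar L\ge2$, with $V=1$, $R=B=\delta=\bar L+1$, and $0<\sigma<1$. The tree has $\bar L+2$ periods and two scenarios that share their first two nodes.*

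*(ii) The sets $X$, for a fixed $\bar L\ge1$, with $B=1$, $R=\sigma=\bar L+3$, and $1<\delta<2$. The tree is a single scenario with $\bar L+3$ periods.*

**Proof:** We fix a fractional commitment and exhibit a facet of a projection whose normal varies with the data. The details are in Appendix C. ∎

In family (i), the ramp-down and shut-down limits are not binding, so the ramp-up limit alone causes the failure. On a single scenario, the two one-sided ramping problems are mirror images under time reversal. Theorems 1 and 3 show that branching destroys this symmetry.

## 6 Conclusions

We extended the convex hull theorem of [8] from commitments to commitments, outputs, and convex fuel costs. The extension holds on every scenario tree, provided that the ramp-up limit is not binding and (A) holds. With a binding ramp-up limit, the inequalities remain valid, but we do not obtain the full convex hull. For minimum up times of at least two, Theorem 3 shows that a full description must in general have output coefficients that depend on the data. We have not tested the inequalities computationally.

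## Appendix A Proofs for the Convex Hull Description

For $r\in I_j$, let $H_a(r)=G_j(a)$ if $r<\sigma$, and let $H_a(r)=G'_j(a)$ if $r\ge\sigma$. Then
$$C_a(s)=\int_0^{\min\{s,R\}}H_a(r)\,dr. \tag{8}$$

### A.1 Proof of Claim 1

Take a point of $X$, a node $a$, and a level $r\in I_j$ with $r<z_a$. Then $y_a=1$.

We first show that $y=1$ on $\mathcal V_j(a)$. Otherwise, some path from $a$ has its first off node $m$ at a distance $i$ with $1\le i\le j$. Then $z_{m^-}\le\delta$, and the ramp-down limits give $z_a\le\delta+(i-1)B\le r$, a contradiction. Hence $G_j(a)=1$.

If $r\ge\sigma$, then $z_a>\sigma$, so $u_a=0$. Thus $a=1$ or $y_{a^-}=1$, and in both cases $G'_j(a)=1$.

It follows that $H_a(r)=1$ for $0\le r<z_a$. Since $H_a\ge0$, (8) gives $C_a(s)\ge\min\{z_a,s\}$. In particular, $z_a\le C_a(R)$.

Finally, let $a\in\mathcal P(n)$ and $d=d(a,n)$. By (A), $z_n\ge z_a-dB$. Therefore
$$z_a-C_a(s+dB)\le(z_a-dB-s)^+\le(z_n-s)^+ ,$$
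which proves $\Phi_n(s)\le(z_n-s)^+$. ∎

### A.2 Proof of Claim 2

**(Recursions)** Fix $(y,u)\in Q$. The sequences $G_j(n)$ and $G'_j(n)$ lie in $[0,1]$ and are nonincreasing in $j$. They are constant for $j\ge T-1$, and we give the constant value the index $\infty$. From the definitions,
$$G_0(n)=y_n,\qquad G_{j+1}(n)=\min\Big\{y_n,\ \min_{m\in\mathcal C(n)}G'_j(m)\Big\}. \tag{9}$$

Let $m$ be a child of $n$, and let $k$ be $m$ or a descendant of $m$. Then $g(n,k)=g(m,k)-u_m$ if $d(m,k)<\bar L$, and $g(n,k)=g(m,k)$ otherwise. Since $u_m\ge0$, this gives
$$G'_j(m)=\min\big\{G_j(m),\ G_{\min\{j,\bar L-1\}}(m)-u_m\big\}. \tag{10}$$
In particular, $G'_0(m)=y_m-u_m=y_n-v_m\le y_n$. Also by (10),
$$D_j(m):=G_j(m)-G'_j(m)=\begin{cases}u_m,& j\le\bar L-1,\\ \big(G_j(m)-G_{\bar L-1}(m)+u_m\big)^+,& j\ge\bar L.\end{cases} \tag{11}$$
Thus $D_j(m)$ is nonnegative and nonincreasing in $j$.

**(Lifetimes)** We construct random variables $\Lambda_n\in\{-1,0,1,\dots,\infty\}$, treating parents before children. The generator is on at $n$ exactly when $\Lambda_n\ge0$, and this determines its start-ups and shut-downs. We maintain the following identities, for all $j\ge0$:
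$$\Pr(\Lambda_n\ge j)=G_j(n),\qquad \Pr(\text{start-up at }n)=u_n,\qquad \Pr(\text{shut-down at }n)=v_n. \tag{12}$$
At the root, we draw $\Lambda_1$ according to the first identity. For a child $m$ of $n$, we use fresh randomness and distinguish two cases.

*Case 1: the generator is on at $n$.* If $\Lambda_n=i<\infty$, draw $\omega$ uniformly from $(G_{i+1}(n),G_i(n)]$. If $\Lambda_n=\infty$, draw it uniformly from $(0,G_\infty(n)]$. By (12), on the event $\Lambda_n\ge0$, the variable $\omega$ is distributed according to Lebesgue measure on $(0,y_n]$. Set
$$\Lambda_m=\sup\{j\ge0:\ \omega\le G'_j(m)\},$$
with $\Lambda_m=-1$ if this set is empty. Since $G'_j(m)\le y_n$, we obtain
$$\Pr(\text{on at }n,\ \Lambda_m\ge j)=G'_j(m). \tag{13}$$
A shut-down at $m$ therefore has probability $y_n-G'_0(m)=v_m$.

If $\Lambda_n\ge j+1$, then $\omega\le G_{j+1}(n)\le G'_j(m)$ by (9), so $\Lambda_m\ge j$. Hence
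$$\Lambda_m\ge\Lambda_n-1. \tag{14}$$

*Case 2: the generator is off at $n$.* Call an outcome *blocked* if it has a shut-down at some $k\in\mathcal P(n)$ with $d(k,m)<\underline L$. Blocked outcomes stay off at $m$.

The same rule was applied at all earlier nodes. Hence these shut-down events are disjoint, and each implies that the generator is off at $n$. By the second inequality of (1) at $m$, the probability of being off at $n$ and not blocked is
$$1-y_n-\sum_{k\in\mathcal P(n):\,d(k,m)<\underline L}v_k\ \ge\ 1-y_n-(1-y_m-v_m)=u_m.$$
We start the generator on a part of this event that has probability $u_m$. There we draw $\Lambda_m$ so that
$$\Pr(\text{start-up at }m,\ \Lambda_m\ge j)=D_j(m). \tag{15}$$
This is possible because $D_j(m)$ is nonnegative and nonincreasing, with $D_0(m)=u_m$. By (11), every start-up at $m$ has $\Lambda_m\ge\bar L-1$. In all other outcomes of Case 2, we set $\Lambda_m=-1$.

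Adding (13) and (15) gives the first identity of (12) at $m$, which completes the induction.

By (14), $\Lambda_m\ge j$ implies that the generator is on throughout $\mathcal V_j(m)$. The minimum up time therefore holds, and blocking enforces the minimum down time. So the commitment lies in $P$, and its mean is $(y,u)$ by (12). The vector $\Lambda$ takes finitely many values, because all the sequences above are eventually constant.

**(Output bounds)** Define
$$\kappa_n=\begin{cases}0,&\text{if the generator is off at }n,\\ \min\{\sigma,\ \delta+B\Lambda_n\},&\text{if it starts up at }n,\\ \min\{R,\ \delta+B\Lambda_n\},&\text{otherwise.}\end{cases}$$
Let $m$ be a child of $n$. If the generator is off at $n$, then $\kappa_n=0$. If it shuts down at $m$, then (14) forces $\Lambda_n=0$, so $\kappa_n\le\delta\le B$. If it is on at both nodes, then (14) gives
$$\kappa_m+B\ge\min\{R,\ \delta+B\Lambda_n\}\ge\kappa_n.$$
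This proves (a).

The vector $\kappa$ vanishes at off nodes and is at most $R$. It is at most $\sigma$ at a start-up and at most $\delta$ just before a shut-down. This proves (b).

For (c), let $r\in I_j$. If $r<\sigma$, then $\kappa_n>r$ exactly when $\Lambda_n\ge j$. If $r\ge\sigma$, then $\kappa_n>r$ exactly when $\Lambda_n\ge j$ and there is no start-up at $n$. By (12) and (13), and since $G'_j(1)=G_j(1)$, we have $\Pr(\kappa_n>r)=H_n(r)$ in both cases. Integrating over $r$ and using (8) proves (c). ∎

### A.3 Proof of Claim 3

We again treat parents before children. For the root, we use the conventions $\xi_{1^-}=0$ and $\Phi_{1^-}=0$. By (6),
$$\Phi_n(s)=\max\{\Phi_{n^-}(s+B),\ z_n-C_n(s)\}. \tag{16}$$

Suppose that the claim holds at $n^-$, and let $\ell_n=(\xi_{n^-}-B)^+$. By Claim 2(a), $\ell_n\le\kappa_n$. By induction and Claim 2(c),
$$\mathbb E\ell_n=\Phi_{n^-}(B)\le z_n\le C_n(R)=\mathbb E\kappa_n.$$
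The second inequality is (4). For the first, consider the term of $\Phi_{n^-}(B)$ that belongs to a proper ancestor $a$ of $n$. If $d(a,n)B<R$, it is at most $z_n$ by (5) and $z_n\ge0$. Otherwise it is zero by (4).

For a constant $h\in[0,R]$, set
$$\xi_n=\max\{\ell_n,\ \min\{\kappa_n,h\}\}.$$
The mean of $\xi_n$ is continuous in $h$. It equals $\mathbb E\ell_n$ at $h=0$ and $\mathbb E\kappa_n$ at $h=R$. We choose $h$ so that $\mathbb E\xi_n=z_n$. Since $\ell_n\le\xi_n\le\kappa_n$, the conditions in Claim 2(b) hold at $n$.

For $s\ge0$, every outcome satisfies
$$(\xi_n-s)^+\ge(\ell_n-s)^+=(\xi_{n^-}-B-s)^+$$
and
$$(\xi_n-s)^+=\xi_n-\min\{\xi_n,s\}\ge\xi_n-\min\{\kappa_n,s\}.$$
If $s\ge h$, the first inequality is an equality in every outcome, because $\xi_n>s$ implies $\xi_n=\ell_n$. If $s\le h$, the second is an equality in every outcome, because $\xi_n\ge\min\{\kappa_n,s\}$.

Taking expectations, $\mathbb E(\xi_n-s)^+$ is at least each of the two terms in (16), and it equals one of them. Hence it equals $\Phi_n(s)$. ∎

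## Appendix B Proofs for Facets and Separation

### B.1 Proof of Proposition 1

The polytope $Q$ has full dimension $2N-1$. Indeed, all its inequalities are strict when $y\equiv1/2$ and $u_n=\varepsilon$ for $n\neq1$, with $\varepsilon>0$ small.

Let $\eta=2^{-K-3}$. Consider the point with $y_1=1/2$, $u=0$, $v_{m_j}=2^j\eta$ for $j=1,\dots,K$, and $v=0$ elsewhere. It has $1/4<y_n\le1/2$ for all $n$, and it lies in $Q$. At this point, $g(\cdot,m)=y_m$.

For $j\ge1$, we have $y_{m_j}\le1/2-2^j\eta$. Every other $m\in\mathcal V_j(a)$ has $y_m\ge1/2-(2^j-2)\eta$. So $m_j$ is the unique minimizer in both $G_j(a)$ and $G'_j(a)$. By continuity, there is a nonempty open set $O\subset Q$ on which this remains true and all the forms $g$ are positive. On $O$, the right-hand side of (4) equals $C_a(R)>0$.

Fix $(y,u)\in O$ and apply the construction of Appendix A.2. The event $\Lambda_1=\infty$ has probability $G_\infty(1)>0$. On this event, the generator is always on and $\kappa\equiv R$.

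Outside this event, dispatch $\xi=\kappa$. On the event, dispatch any fixed vector with $\xi_a=R$ and with all other entries in $[R-\min\{R,B\},R]$. These dispatches are feasible by Claim 2(a) and (b), and they have $\mathbb E\xi_a=C_a(R)$. Their means form a set of dimension $N-1$ on which (4) is tight.

The face defined by (4) thus has dimension at least $(2N-1)+(N-1)=3N-2$. It is a proper face, since (4) is strict at $z=0$ over $O$. The ambient dimension is $3N-1$, so the face is a facet.

Finally, for $1\le j\le K$, the coefficient of $y_{m_j}$ on the right-hand side of (4) is the length of $I_j$, which is positive. No other descendant of $a$ at distance $j$ has a nonzero $y$-coefficient. Hence the facet determines the witnesses. ∎

### B.2 Proof of Proposition 2

The sequences $G_j$ and $G'_j$ are constant for $j\ge T-1$. We may therefore merge the terms of $C_a(s)$ with $j\ge J$, and only the indices $j\le J$ are needed. Also, $dB<R\le(K+1)B$ implies $d\le K$. So each node $n$ has at most $J$ relevant ancestors $a$ in (5).

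**(Separation)** We check the inequalities of $Q$ in $O(N)$ operations, using sums along paths from the root. If they hold, recursions (9) and (10) give all the values $G_j(n)$ and $G'_j(n)$, with minimizing witnesses, in one pass from the leaves. This takes $O(N(J+1))$ operations.

Each interval $[(d-1)B,dB)$ meets at most two of the intervals $I_j$. Running sums in (8) therefore give $C_a(B),\dots,C_a(JB)$ and $C_a(R)$ in $O(J+1)$ operations per node. It remains to check $z\ge0$ and to make $O(N(J+1))$ comparisons for (4) and (5).

**(Extended formulation)** Introduce variables $\Gamma_j(n)$ and $\Gamma'_j(n)$ for $j\le J$, with $\Gamma_0(n)=y_n$ and $\Gamma'_j(1)=\Gamma_j(1)$. Require each remaining variable to be at most every term of the corresponding minimum in (9) or (10), with $\Gamma,\Gamma'$ in place of $G,G'$.

The choice $(\Gamma,\Gamma')=(G,G')$ is feasible. By induction from the leaves, every feasible choice satisfies $\Gamma\le G$ and $\Gamma'\le G'$. The weights in $C_a(s)$ are nonnegative, so we may substitute $\Gamma,\Gamma'$ into the inequalities $z_a\le C_a(R)$ and $z_a-z_n\le C_a(dB)$ without changing the projection. Together with $(y,u)\in Q$ and $z\ge0$, this gives a system of size $O(N(J+1))$. ∎

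## Appendix C Proof of Theorem 3

Suppose that a finite set $\mathcal D$ exists. We may assume that $\mathcal D=-\mathcal D$. For fixed $(y,u)$, a nonempty section of the convex hull then has the form $\{z:\ c^\top z\le b_c,\ c\in\mathcal D\}$.

Fourier–Motzkin elimination produces coefficient vectors that depend only on $\mathcal D$. Hence the full-dimensional projections of these sections onto a fixed set of coordinates have only finitely many facet normals, up to scaling. We contradict this for each family.

In both parts, we fix a commitment vector with $y_1=u_2=1/2$, $y_2=1$, and no other start-ups, where node $2$ is the only child of the root. In any convex combination representing it, half the weight is on *old* schedules, which are on at the root. The other half is on *new* schedules, which start at node $2$.

**(i)** Let $m$ be the child of node $2$ in the first scenario, and let $k$ be the leaf of the second. Then $d(2,k)=\bar L$. Set $y=1/2$ at $k$, at $m$, and at all descendants of $m$. Set $y=1$ at the remaining non-root nodes.

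Since $\bar L\ge2$, new schedules are on at $m$, so old schedules are off at $m$. All schedules are on from node $2$ to $k^-$. We claim that each schedule in the combination satisfies
$$z_k-\bar Ly_k\le\sigma y_k+(1-\sigma)(z_2-z_m+y_m). \tag{17}$$

- For a new schedule, (3) gives $z_2-z_m+y_m\ge0$ and $z_k\le(\sigma+\bar L)y_k$.
- For an old schedule, $z_m=y_m=0$. The case $y_k=0$ is immediate. If $y_k=1$, then $z_k-\bar L\le\min\{1,z_2\}\le\sigma+(1-\sigma)z_2$.

So (17) holds on the section. Now average one old and one new schedule in the following ways.

- The old schedule has zero output above minimum and is off at $k$. The new one has $z_2=\sigma$ and ramps up at the full rate in both scenarios. This gives $(z_2,z_m,z_k)=\tfrac12(\sigma,\ \sigma+1,\ \sigma+\bar L)$.
- The old schedule has $z_1=z_2=1$ and ramps up to $z_k=\bar L+1$. The new one has $z_2=\theta$ and $z_m=\theta+1$, and is off at $k$. For $\theta\in\{0,\sigma\}$, this gives $(z_2,z_m,z_k)=\tfrac12(1+\theta,\ 1+\theta,\ \bar L+1)$.

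These schedules are feasible because $B=\delta=R$. The three points are affinely independent and satisfy (17) with equality. The point $z=0$ lies in the section and satisfies (17) strictly.

The projection onto $(z_2,z_m,z_k)$ is therefore full-dimensional and has a facet with normal $(\sigma-1,\ 1-\sigma,\ 1)$. This takes infinitely many directions as $\sigma$ varies.

**(ii)** Number the nodes by period, and let $t=\bar L+1$. Set $y=1$ on $2,\dots,t$, and set $y_{t+1}=1/2$ and $y_{t+2}=0$. We claim that each schedule in the combination satisfies
$$z_1\le(\delta+t-1)\,y_1+z_{t+1}/\delta. \tag{18}$$

- For a new schedule, $z_1=y_1=0$.
- For an old schedule that is off at $t+1$, we have $z_1\le\delta+t-1$.
- For an old schedule that is on at $t+1$, we have $z_{t+1}\le\delta$ and $z_1\le z_{t+1}+t$. These imply (18), because $(1-1/\delta)z_{t+1}\le\delta-1$.

Now take an old schedule that ramps down at the full rate and reaches $\delta$ in its last operating period, which is either $t$ or $t+1$. Average it with a new schedule that has $z=0$ and whose last operating period is the other one of the two. Both schedules are feasible, since $R>\delta+t$ and the new one operates for at least $\bar L$ periods.

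This gives the points $(z_1,z_{t+1})=\tfrac12(\delta+t-1,\ 0)$ and $\tfrac12(\delta+t,\ \delta)$. Both satisfy (18) with equality, while $z=0$ satisfies it strictly. The projection onto $(z_1,z_{t+1})$ is therefore full-dimensional and has a facet with normal $(1,-1/\delta)$. This takes infinitely many directions as $\delta$ varies. ∎
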